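# DESCARTES' RULE OF SIGNS FOR SYMMETRIC STABLE PORTFOLIOS WITH EQUAL MEANS: TRUE UP TO THREE SIGN CHANGES, FALSE IN GENERAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order stochastic dominance constraint fails whenever two integrated distribution functions cross. We ask how many crossings can occur if returns are sums of independent symmetric stable components with different indices in $(1,2]$. For two portfolios with the same mean, list the differences of their exposures in order of increasing index, and let $V$ be the number of sign changes in the list. We prove that for $V\le3$ both the distribution functions and their integrals cross at most $V$ times on each side of the mean. This covers any number of assets if at most four indices are present. We also prove that the bound is false for some larger $V$.

As a consequence, for two indices and equal means the dominance constraint is equivalent to two convex inequalities. For unequal means, under a sign condition on the exposures, we give a compact interval to which the constraint can be restricted without error.

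*2020 Mathematics Subject Classification.* Primary 90C15; Secondary 60E07, 60E15.

*Key words and phrases.* Second order stochastic dominance constraints; stable distributions; crossing; total positivity; Descartes' rule of signs.

## 1. Introduction

Let $1<\nu_1<\dots<\nu_r\le2$ and $\mu\in\mathbb R^n$. Let $\zeta_1,\dots,\zeta_r$ be independent random vectors in $\mathbb R^n$, where $\zeta_i$ is symmetric and $\nu_i$-stable. We consider $n$ assets with returns $\xi=\mu+\zeta_1+\dots+\zeta_r$. The return $g(x,\xi)=x^{\mathsf T}\xi$ of a portfolio $x$ satisfies

$$\mathsf E\,e^{\mathrm it\,x^{\mathsf T}(\xi-\mu)}=\exp\Big\{-\sum_{i=1}^rc_i(x)|t|^{\nu_i}\Big\}\tag{1}$$

with nonnegative convex functions $c_i$, which we call the *exposures* of $x$. For independent assets with distinct indices and scales $\sigma_i$, we have $c_i(x)=|\sigma_ix_i|^{\nu_i}$. A Gaussian market with added stable shocks is an example with $r=2$.

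Given $X\subset\mathbb R^n$ and a benchmark $Y=g(x^0,\xi)$, the second order stochastic dominance constraint defines the set

$$X_F=\{x\in X:F^{(2)}_{g(x,\xi)}(u)\le F^{(2)}_Y(u),\ u\in\mathbb R\},\qquad F^{(2)}_Z(u)=\mathsf E(u-Z)^+.\tag{2}$$

Following [1], this constraint is usually relaxed to $u\in[a,b]$. Kaňková and Omelchenko [3] (see also [4]) identified two difficulties for stable returns. Their Table 2 shows that the choice of $[a,b]$ is sensitive to the index. Their simulations, made with a common index, show that the functions $F^{(2)}$ of different portfolios cross. Together, these observations suggest a question: *when several indices are present, can the number of crossings be bounded from the portfolio weights alone?*

There is a natural candidate for the bound. By Descartes' rule of signs, two characteristic functions of the form (1) meet at most $V$ times on $t>0$, where $V$ is the number of sign changes of

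$$c_1(x)-c_1(x^0),\ \dots,\ c_r(x)-c_r(x^0).$$

We show that for equal means and $V\le3$ this bound passes to the distribution functions and their integrals (Theorem 1). We also show that it does not do so for all $V$ (Theorem 2).

The earlier comparisons known to us concern single stable laws. Kanter [5] counted the intersections of a symmetric stable density with its rescalings. Zieliński [12], Simon [9] and Ortobelli et al. [8] obtained dispersive, convex and dominance orderings. For weighted sums of gamma variables, crossings were studied by Yu [11]. We know of no earlier crossing bound for sums of stable variables with different indices. The usual variation diminishing argument is not directly available, because for $1<\nu<2$ the symmetric stable transition kernel is not even totally positive of order two in space and time [10]. We establish total positivity in the *index* instead. The idea of counting zeros through the boundary argument of an analytic transform is taken from the theory of bell-shaped functions, in particular from Kwaśnicki [7].

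Section 2 contains the auxiliary assertions, Section 3 the two crossing theorems, and Section 4 their consequences for (2). Section 5 concludes.

## 2. Some Definitions and Auxiliary Assertions

For $c\in[0,\infty)^r$ put $\psi_c(t)=\sum_ic_i|t|^{\nu_i}$, and let $Z_c$ have the characteristic function $e^{-\psi_c}$. Fix $c\ne c'$ and set $d=c-c'$. We write $V$ for the number of sign changes in $d_1,\dots,d_r$ after zeros are deleted, and $\varepsilon$ for the sign of the first nonzero entry. Define

$$G_1(u)=F_{Z_c}(-u)-F_{Z_{c'}}(-u),\qquad G_2(u)=F^{(2)}_{Z_c}(-u)-F^{(2)}_{Z_{c'}}(-u).$$

A function has at least $m$ sign changes if it takes nonzero values of alternating signs at $m+1$ successive points.

Put $a_i=\nu_i/2$ and $\Phi_c(\lambda)=\sum_ic_i\lambda^{a_i}$. Let $T_c\ge0$ have the Laplace transform $e^{-\Phi_c}$, and set

$$D(v)=P\{T_c>v\}-P\{T_{c'}>v\},\qquad v>0.$$

We use the following classical facts.

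**Proposition 1** ([6]).

1. *If $(\alpha_i)$ and $(\beta_j)$ are strictly monotone in the same direction, then $\det[e^{\alpha_i\beta_j}]>0$.*
2. *If all products $f_ih_j$ are integrable, then*
$$\det\Big[\int f_ih_j\Big]_{i,j=0}^m=\int_{v_0>\dots>v_m}\det[f_i(v_l)]\,\det[h_j(v_l)]\,\mathrm dv.$$
3. *If $f_0,\dots,f_m$ are smooth on an interval and none of the Wronskians $W(f_0,\dots,f_j)$, $j\le m$, vanishes there, then $\det[f_j(\alpha_i)]\ne0$ for distinct points $\alpha_0,\dots,\alpha_m$.*

**Proposition 2** ([2]). *Let $\Psi$ be a differentiable map from a closed rectangle in $\mathbb R^m$ to $\mathbb R^m$ whose Jacobian matrix has positive principal minors everywhere. If $y\ge y'$ and $\Psi(y)\le\Psi(y')$ componentwise, then $y=y'$.*

**Lemma 1.** *Let $p_v(u)=(4\pi v)^{-1/2}e^{-u^2/(4v)}$. Then*

$$G_1(u)=\int_0^\infty\frac u{2v}\,p_v(u)D(v)\,\mathrm dv\quad(u>0),\qquad G_2(u)=\int_0^\infty p_v(u)D(v)\,\mathrm dv\quad(u\ge0),\tag{3}$$

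$$G_2(u)=\frac1\pi\int_0^\infty\cos(ut)\,\frac{e^{-\psi_{c'}(t)}-e^{-\psi_c(t)}}{t^2}\,\mathrm dt\quad(u\in\mathbb R).\tag{4}$$

*In particular, $G_2$ is even. Moreover, $\varepsilon G_2(u)>0$ for some $u\ge0$.*

*Proof.* The variable $Z_c$ has the law of $\sqrt{2T_c}\,U$, where $U$ is standard normal and independent of $T_c$. As functions of $v$, the quantities $P\{\sqrt{2v}\,U\le-u\}$ and $\mathsf E(-u-\sqrt{2v}\,U)^+$ vanish at $0$, and their derivatives are the kernels in (3). So (3) follows from Fubini's theorem. Formula (4) follows from $2z^+=z+|z|$ and $|z|=\frac2\pi\int_0^\infty(1-\cos zt)t^{-2}\mathrm dt$. Finally, (4) gives

$$\int_{\mathbb R}G_2(u)\frac{1-\cos\eta u}{\eta u^2}\,\mathrm du=\int_0^\eta\Big(1-\frac t\eta\Big)\frac{e^{-\psi_{c'}(t)}-e^{-\psi_c(t)}}{t^2}\,\mathrm dt,$$

and the right side has the sign $\varepsilon$ for small $\eta>0$. □

The next elementary assertion is what allows us to go beyond one sign change.

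**Lemma 2.** *Let $A>0$ and $\omega(l)=\arctan\big(2\pi l/(l^2+A)\big)$. Let $q$ be either zero or the function $\pi/((l-l_0)^2+\pi^2)$ for some real $l_0$. Let $b$ be a nonempty finite sum of functions $Ce^{al}$ with $C>0$ and $0<a<1$. Then the set $\{b+q-\omega'\le0\}$ is empty or a compact interval, and $b+q-\omega'<0$ in its interior.*

*Proof.* The function

$$p(l):=\omega'(l)=\frac{2\pi(A-l^2)}{(l^2+A)^2+4\pi^2l^2}$$

is positive exactly for $l^2<A$. There

$$\frac{2\pi}p=A-l^2+\frac{4(A+\pi^2)l^2}{A-l^2},\qquad\text{so}\qquad\Big(\frac{2\pi}p\Big)''>6.$$

If $q\ne0$, then $(2\pi/q)''=4$. Thus in either case $I=\{p>q\}$ is empty or a bounded open interval, at whose ends $p-q$ vanishes. It suffices to prove that every critical point of $(p-q)/b$ in $I$ is a strict local maximum.

Take such a point, let $t>0$ be the value of the ratio there, and put $B=q+tb$. At this point $B=p$ and $B'=p'$, and we must show that $(\log p)''<(\log B)''$. Write $S=p'/p$. Since $|q'|\le q/\pi$ and $|b'|\le b$, we have $|S|\le1$ at the point.

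The second logarithmic derivative of a sum of positive functions is at least the weighted mean of those of its terms. Also $(\log q)''\ge-2q^2$ when $q\neq0$. Hence

$$(\log B)''\ge-2q^2\ge-2p^2.$$

On the other hand,

$$S'-\frac{S^2}2+2p^2=-\frac{6A}{(A-l^2)^2}.$$

Indeed, the left side is the Schwarzian derivative of $\tan\omega$, which equals that of $l+A/l$. As $S'=(\log p)''$, it remains to verify

$$S^2(A-l^2)^2<12A.\tag{5}$$

For $A<12$ this follows from $|S|\le1$. For $A\ge12$ put $\tau=l^2/A<1$ and $\beta=\pi^2/A<1$. Differentiating $p$ gives

$$\frac{|S|(A-l^2)}{\sqrt A}=2\sqrt\tau\,\frac{(1+\tau)(3-\tau)+4\beta}{(1+\tau)^2+4\beta\tau}\le\frac{8(1+\beta)\sqrt\tau}{1+(2+4\beta)\tau}\le\frac{4(1+\beta)}{\sqrt{2+4\beta}}\le\frac8{\sqrt6}.$$

Since $64/6<12$, (5) holds. □

In the rest of this section all $c_i$ are positive and $a_r<1$. Let $f$ be the density of $T_c$, which is positive on $(0,\infty)$. For $0<a<1$ and $v>0$ define

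$$k(a,v)=\int_0^v\frac{(v-t)^{-a}}{\Gamma(1-a)}f(t)\,\mathrm dt=\frac1{2\pi\mathrm i}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}e^{\lambda v}\lambda^{a-1}e^{-\Phi_c(\lambda)}\,\mathrm d\lambda.\tag{6}$$

The factor $e^{-\Phi_c}$ decays faster than any power of $\lambda$ in a sector slightly wider than the right half-plane. Bending the contour into this sector shows that the positive function $k$ is real analytic in $(a,v)$. Laplace inversion also gives

$$\frac\partial{\partial c_i}P\{T_c>v\}=k(a_i,v).\tag{7}$$

**Lemma 3.** *Let $Q$ be a nonzero real polynomial of degree $m\le3$, and let $0<a<1$. Then $h(v)=Q(\partial_a)k(a,v)$ has at most $m$ zeros in $(0,\infty)$.*

*Proof.* We may assume that $Q$ is monic.

*Step 1: truncation.* Put $\theta(l)=\sum_ic_i\sin(\pi a_i)e^{a_il}$. The standard integral representation of $\lambda^{a_i}$ gives

$$\Phi_c(\lambda)=\frac1\pi\int_{\mathbb R}\log(1+\lambda e^{-l})\,\theta'(l)\,\mathrm dl.$$

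For an integer $M\ge1$, define $l_M$ by $\theta(l_M)=M\pi$. Let $\Phi^M$ be the same integral taken over $(-\infty,l_M)$, and put

$$H(\lambda)=\lambda^{a-1}Q(\log\lambda)\,e^{-\Phi^M(\lambda)}.$$

This function is analytic off $(-\infty,0]$ and extends continuously to both sides of $(-\infty,0)$. Up to logarithmic factors, it is $O(|\lambda|^{a-1})$ at zero and $O(|\lambda|^{a-1-M})$ at infinity. Set $\rho(s)=-\pi^{-1}\operatorname{Im}H(-s+\mathrm i0)$. Cauchy's theorem on a keyhole contour yields

$$H(\lambda)=\int_0^\infty\frac{\rho(s)}{\lambda+s}\,\mathrm ds,\qquad\int_0^\infty s^j\rho(s)\,\mathrm ds=0\quad(0\le j<M).\tag{8}$$

So $H$ is the Laplace transform of $h_M(v)=\int_0^\infty e^{-sv}\rho(s)\,\mathrm ds$. On the line $\operatorname{Re}\lambda=1$, the modulus $|H|$ is integrable and decreases with $M$. By dominated convergence in the inversion formula, $h_M\to h$ pointwise.

*Step 2: for large $M$, the function $\rho$ has at most $M+m$ zeros.* We have $\pi\rho(e^l)=|H(-e^l+\mathrm i0)|\sin\varphi(l)$, where

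$$\varphi(l)=\pi(1-a)+\theta(\min(l,l_M))-\arg Q(l+\mathrm i\pi).$$

We choose the argument to vanish at $+\infty$, so that $\varphi(+\infty)\notin\pi\mathbb Z$. There are three cases.

(a) All roots of $Q$ have imaginary part less than $\pi$. Each root then contributes to $\varphi$ an increasing function with total increase $\pi$. Hence $\varphi$ increases by $(M+m)\pi$ and meets $\pi\mathbb Z$ exactly $M+m$ times.

(b) One root has imaginary part $\pi$. It contributes a real linear factor to $Q(l+\mathrm i\pi)$. After this factor is removed, the reasoning in (a) gives $M+m-1$ zeros. The factor adds at most one.

(c) One root has imaginary part $w>\pi$. Since $m\le3$, the other roots are its conjugate and possibly one real number. Translate $l$ so that the conjugate pair is $\pm\mathrm iw$, and put $A=w^2-\pi^2$. The pair contributes the factor $l^2+A+2\pi\mathrm il$, whose argument is the function $\omega$ of Lemma 2. Thus

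$$\varphi'=\theta'\mathbf 1_{\{l<l_M\}}+q-\omega',$$

where $q$ comes from the real root if there is one. For large $M$ we have $\omega'<0$ on $[l_M,\infty)$. By Lemma 2, $\varphi$ is then strictly increasing except possibly on one interval, where it is strictly decreasing. The decrease is less than $\pi$, because $|\omega|<\pi/2$. The net increase of $\varphi$ is $(M+m-2)\pi$. The decreasing part meets at most one multiple of $\pi$, and so produces at most two additional zeros. The total is again at most $M+m$.

*Step 3: the zeros of $h$.* Suppose that $h_M$ vanishes at distinct points $v_1,\dots,v_{m+1}>0$. By (8), $\rho$ is orthogonal to the $M+m+1$ functions

$$1,\ s,\ \dots,\ s^{M-1},\ e^{-v_1s},\ \dots,\ e^{-v_{m+1}s}.$$

By Rolle's theorem, a nontrivial combination of the first $j+1$ of them has at most $j$ real zeros, counted with multiplicity. Let $j\le M+m$ be the number of sign changes of $\rho$. Some such combination then changes sign exactly where $\rho$ does, which contradicts orthogonality. So $h_M$ has at most $m$ zeros, and its limit $h$ has at most $m$ sign changes.

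The function $h$ is analytic and not identically zero, so its zeros are isolated. Take finitely many of them. Suppose that $h$ changes sign at $n_0$ of these, touches zero from above at $n_+$, and from below at $n_-$. For small $\eta>0$, the function $h\mp\eta k(a,\cdot)$ has at least $n_0+2n_\pm$ sign changes. It corresponds to the polynomial $Q\mp\eta$, so $n_0+2n_\pm\le m$. Averaging the two inequalities gives $n_0+n_++n_-\le m$. □

**Lemma 4.** *If $m\le3$, $0<\alpha_0<\dots<\alpha_m<1$ and $v_0>\dots>v_m>0$, then*

$$\det[k(\alpha_i,v_j)]_{i,j=0}^m>0.$$

*Proof.* By Lemma 3, $\det[\partial_a^ik(a,v_j)]_{i,j=0}^{m'}\ne0$ for all $m'\le m$ and $a\in(0,1)$. By part 3 of Proposition 1, the determinant in the statement never vanishes. Its sign is therefore constant on the connected set of admissible arguments. To find the sign, apply part 2 with $f_i=k(\alpha_i,\cdot)$ and $h_j(v)=e^{-\lambda_jv}$, where $0<\lambda_0<\dots<\lambda_m$. Both $\det[\lambda_j^{\alpha_i-1}e^{-\Phi_c(\lambda_j)}]$ and $\det[e^{-\lambda_jv_l}]$ are positive by part 1, so the sign is positive. □

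## 3. Crossing

### 3.1. At Most Three Sign Changes

**Theorem 1.** *Let $c\neq c'$ and $V\le3$. Let $G$ be either $G_1$ on $(0,\infty)$ or $G_2$ on $[0,\infty)$. For any points $u_0>u_1>\dots>u_V$ in the domain of $G$,*

$$(-1)^j\varepsilon\,G(u_j)>0\quad\text{for at least one }j.\tag{9}$$

*In particular, $G$ has at most $V$ zeros in its domain.*

*Proof.* Write $\varepsilon_j=(-1)^j\varepsilon$. We first show that there are no points $v_0>\dots>v_V>0$ with

$$\varepsilon_jD(v_j)<0\quad\text{for all }j.\tag{10}$$

By right continuity, such points could be chosen as continuity points of the laws of $T_c$ and $T_{c'}$. Then (10) would persist after adding a small positive constant to all entries of $c$ and $c'$ and slightly decreasing $a_r$. So we may assume that all entries are positive and $a_r<1$.

Split $\{1,\dots,r\}$ into successive blocks $J_0,\dots,J_V$ such that the numbers $\varepsilon_ld_i$, $i\in J_l$, are nonnegative and not all zero. For $y\in[0,1]^{V+1}$ put

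$$\tilde c_i(y)=c_i'+y_ld_i\quad(i\in J_l),\qquad\Psi_j(y)=\varepsilon_jP\{T_{\tilde c(y)}>v_j\}.$$

By (7), with $k$ computed at $\tilde c(y)$,

$$\frac{\partial\Psi_j}{\partial y_l}=\varepsilon_j\varepsilon_l\sum_{i\in J_l}|d_i|\,k(a_i,v_j).$$

In a principal minor the factors $\varepsilon_j\varepsilon_l$ cancel. Multilinearity and Lemma 4 then show that every principal minor is positive. But (10) says that $\Psi(1,\dots,1)<\Psi(0)$ componentwise, which contradicts Proposition 2.

We return to the original $c,c'$ and $a_r$. Since (10) is impossible, $D$ has $m\le V$ sign changes. Split $(0,\infty)$ into intervals $I_0,\dots,I_m$, numbered from right to left, such that $(-1)^l\varepsilon'D$ is nonnegative and not almost everywhere zero on $I_l$. Here $\varepsilon'=\pm1$. If $m=V$, then $\varepsilon'=\varepsilon$, again because (10) is impossible.

Suppose that (9) fails. Put $u_j'=u_j$ if $\varepsilon'=\varepsilon$, and $u_j'=u_{j+1}$ otherwise. Then

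$$(-1)^j\varepsilon'G(u_j')\le0,\qquad j=0,\dots,m.$$

By (3), $\varepsilon'G(u_j')=\sum_l(-1)^lC_{jl}$, where $C_{jl}$ is the integral over $I_l$ of $|D|$ against the relevant kernel at $u'_j$. Up to positive factors depending on one variable only, this kernel is $e^{-u^2/(4v)}$. By Proposition 1, all minors of $C$ are positive, and hence $(-1)^j(C^{-1})_{0j}>0$. We obtain the contradiction

$$1=\sum_j(C^{-1})_{0j}\,\varepsilon'G(u_j')\le0.\qquad\square$$

**Remark.** The bound is attained. Take $V+1$ indices and a positive vector $c'$. By (4), the derivatives of $G_2$ with respect to $c_1,\dots,c_{V+1}$ at $c=c'$ are linearly independent functions of $u>0$. Some combination of them therefore alternates strictly at $V+1$ points. A small step from $c'$ in the corresponding direction gives $V$ crossings.

### 3.2. Many Sign Changes

**Theorem 2.** *For every sufficiently large $N$ there are $N+1$ indices in $(1,2)$ and positive vectors $c\neq c'$ such that $V\le N-1$, while $G_1$ and $G_2$ both have at least $N$ sign changes on $(0,\infty)$.*

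*Proof.* We perturb the stable law of index $3/2$ by components with indices near $z_0=7/4$. By (4), the first order effect of a component with index $z$ is proportional to

$$K(z,u)=\int_0^\infty\cos(ut)\,t^{z-2}e^{-t^{3/2}}\,\mathrm dt.$$

The main task is to show that

$$W(u)=\det\big[\partial_z^i(1-u\partial_u)^jK(z_0,u)\big]_{i,j=0}^{N-1}$$

takes both signs. We consider the values of $u$ given by

$$\delta:=u^{-3/2}=\vartheta^N,\qquad\tfrac12\le\vartheta\le\tfrac59.$$

All estimates are for $N\to\infty$ and are uniform in $\vartheta$. The letter $C$ denotes absolute constants.

*Step 1: an expansion.* Put

$$\gamma(z)=\Gamma(z-1)\sin\frac{\pi z}2,\qquad\chi(z)=\frac{\gamma(z)}{z-2}.$$

Let $\Delta$ be the disc $|z-z_0|\le2$, with the maximum norm $\|\cdot\|$. The function $1/\chi$ is analytic near $\Delta$, since its singularities at $0$ and $2$ are removable.

For $1<\operatorname{Re}w<2$ we have $\int_0^\infty\cos(ut)t^{w-2}\mathrm dt=\gamma(w)u^{1-w}$. The Mellin representation of the exponential function therefore gives, for $z$ near $z_0$,

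$$K(z,u)=\frac{u^{1-z}}{2\pi\mathrm i}\int_{\operatorname{Re}y=-1/4}\Gamma(-y)\,\delta^y\,\gamma(z+\tfrac32y)\,\mathrm dy.$$

The order of integration may be changed because the partial cosine integrals are $O(1+|w|)$, while $\Gamma(-y)$ decays exponentially.

Let $\Pi$ be a polynomial of degree less than $N$. The operator $\Pi(1-u\partial_u)$ multiplies $u^{1-w}$ by $\Pi(w)$. Moving the line of integration to the right, we obtain

$$L\Pi(z):=u^{z-1}\Pi(1-u\partial_u)K(z,u)=\sum_{k=0}^N\frac{(-\delta)^k}{k!}(\gamma\Pi)(z+\tfrac32k)+R(z),\tag{11}$$

$$R(z)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}y=N+1/2}\Gamma(-y)\,\delta^y\,(\gamma\Pi)(z+\tfrac32y)\,\mathrm dy.$$

All terms of (11) except the one with $k=0$ are analytic near $\Delta$, so (11) continues $L\Pi$ meromorphically to $\Delta$.

Stirling's formula gives $|\gamma(w)|\le C(1+|w|)^{\operatorname{Re}w}$ for $\operatorname{Re}w\ge5/4$. On the new line, $|\Gamma(-y)|\le Ce^{-\pi|\operatorname{Im}y|/2}$. By the maximum principle,

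$$|\Pi(w)|\le\|\Pi\|\max(1,|w-z_0|/2)^N.\tag{12}$$

These bounds yield $\|R\|\le\vartheta^{N^2}e^{O(N\log N)}\|\Pi\|$. Since $1+3k/4\le(7/4)^k$, they also show that the term of (11) with index $k\ge1$ has norm at most $\big(CN^6(7\vartheta/4)^N\big)^k\|\Pi\|$. Now $7\vartheta/4\le35/36$, so

$$\frac{L\Pi}\chi=(z-2)\Pi+\mathcal E\Pi,\qquad\|\mathcal E\Pi\|\le CN^6\Big(\frac{35}{36}\Big)^N\|\Pi\|,\tag{13}$$

where $\mathcal E$ is linear and $\mathcal E\Pi$ is analytic near $\Delta$.

*Step 2: a linear system.* Let $\mathcal Tf$ be the Taylor polynomial of $f$ at $z_0$ of degree $N-1$. Cauchy's estimates give $\|\mathcal Tf\|\le N\|f\|$. We seek a monic polynomial $\Pi$ of degree $N-1$ and a constant $\kappa$ such that

$$\mathcal T(L\Pi/\chi)=\kappa.\tag{14}$$

With $\Lambda(z)=(z-z_0)^N$, this reads

$$(z-2)\Pi=\Lambda+\kappa-\mathcal{TE}\Pi.\tag{15}$$

Let $\mathcal Df(z)=(f(z)-f(2))/(z-2)$, so that $\|\mathcal Df\|\le\frac87\|f\|$. Equation (15) is equivalent to

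$$\Pi=\mathcal D\Lambda-\mathcal{DTE}\Pi,\qquad\kappa=\mathcal{TE}\Pi(2)-\Lambda(2).$$

By (13), $\mathcal{DTE}$ is a contraction for large $N$, and its values have degree at most $N-2$. Hence (14) has exactly one solution. It satisfies $\|\Pi\|\le C2^N$ and $\|\kappa-\mathcal{TE}\Pi\|=o(2^N)$.

Regard (14) as $N$ real linear equations for $\kappa$ and the $N-1$ lower coefficients of $\Pi$. The determinant of this system is continuous in $\vartheta$ and never zero. In the bases $z^j$ and $(z-z_0)^i/i!$, the map $\Pi\mapsto\mathcal T(L\Pi/\chi)$ has determinant $(u^{z_0-1}/\chi(z_0))^NW(u)$. By Cramer's rule, $\kappa$ equals $W(u)$ times a factor of constant sign.

*Step 3: the sign of $\kappa$.* By (13) and (15),

$$L\Pi/\chi=\kappa+\Lambda+(\mathcal E\Pi-\mathcal{TE}\Pi).$$

The last term has norm $o(2^N)$ and a zero of order at least $N$ at $z_0$. The Schwarz lemma gives

$$L\Pi/\chi=\kappa+(1+o(1))\Lambda\quad\text{on }\Delta.\tag{16}$$

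Put

$$B_k=\delta^k(\gamma\Pi)(2+\tfrac32k),\qquad\beta_k=\delta^k\Lambda(2+\tfrac32k)=\vartheta^{kN}\big(\tfrac14+\tfrac32k\big)^N.$$

Since $\gamma(2)=0$, we have $B_0=0$. Evaluating (15) at $z=5$ and applying (12) to $\kappa-\mathcal{TE}\Pi$, we get $B_2=(\chi(5)+o(1))\beta_2$. For $2\le k\le N+1$,

$$|B_k|\le(CN^6)^k\beta_k,\qquad\beta_{k+1}/\beta_k\le(19\vartheta/13)^N\le(95/117)^N.$$

Hence $\sum_{k=3}^{N+1}|B_k|=o(\beta_2)$. Also $\|R\|=o(\beta_2)$. Now (11) gives

$$L\Pi(2)=-B_1+\tfrac12B_2+o(\beta_2),\qquad\delta\,L\Pi(\tfrac72)=B_1-B_2+o(\beta_2).$$

Add these two relations and evaluate their left sides by (16). Using $\chi(2)=-\pi/2$, $\chi(5)=2$ and $\beta_0=o(\beta_1)$, we obtain

$$\big(\tfrac\pi2+o(1)\big)\kappa=\big(\chi(\tfrac72)+o(1)\big)\beta_1+(1+o(1))\beta_2.$$

Here $\chi(7/2)<0$ and $\beta_2/\beta_1=(13\vartheta/7)^N$. For large $N$ it follows that $\kappa<0$ at $\vartheta=1/2$ and $\kappa>0$ at $\vartheta=5/9$. Thus $W$ takes both signs.

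*Step 4: the portfolios.* Fix such an $N$. As the arguments coalesce, $\det[K(z_i,u_j)]$ divided by the two Vandermonde determinants tends to $W$ times a factor of constant sign. We can therefore fix $z_1<\dots<z_N$ near $7/4$ such that this determinant takes both signs on increasing $N$-tuples $(u_j)$.

Take one tuple of each sign. By analyticity, we may assume that the determinant is nonzero on every $N$-element subset of their union. Passing from one tuple to the other by exchanging one point at a time, we find points $u_0<\dots<u_N$ with the following property. The determinants $M_j$ obtained by omitting $u_j$ are nonzero and not all of the same sign.

The vectors $\big(\sum_ie_iK(z_i,u_j)\big)_{j=0}^N$, $e\in\mathbb R^N$, fill the hyperplane $\sum_j(-1)^jM_jt_j=0$. Because the $M_j$ have both signs, this hyperplane contains a strictly alternating vector. Choose a corresponding $e$, scaled so that all $|e_i|<1$. For the indices $3/2,z_1,\dots,z_N$ put

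$$c'=(1,\eta,\dots,\eta),\qquad c=c'+\eta\,(0,e_1,\dots,e_N).$$

Then $V\le N-1$. By (4) and dominated convergence, $\pi G_2(u)/\eta\to\sum_ie_iK(z_i,u)$ as $\eta\downarrow0$. So $G_2$ has at least $N$ sign changes for small $\eta$. Since $G_2'=-G_1$ and $G_2(\infty)=0$, the same holds for $G_1$. □

**Remark.** The example can be realized by fully invested portfolios of independent assets without short sales. Take $x_i=c_i^{1/\nu_i}/\sigma_i$ and $x_i^0=(c_i')^{1/\nu_i}/\sigma_i$. As $c-c'$ has entries of both signs, the scales $\sigma_i$ can be chosen so that both vectors sum to one.

## 4. Analysis of the Dominance Constraint

Throughout this section $x\in X$, $c=c(x)$ and $c'=c(x^0)$. We assume $c\ne c'$, since otherwise dominance is just a comparison of means.

### 4.1. Equal Means

**Theorem 3.** *Let $\mathsf Eg(x,\xi)=\mathsf EY$.*

1. *If $x\in X_F$, then $\varepsilon=-1$.*
2. *If $V\le1$, then $x\in X_F$ if and only if $\varepsilon=-1$ and $\mathsf E|Z_c|\le\mathsf E|Z_{c'}|$.*
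3. *If $V\le3$ and $x\in X_F$, then the inequality in (2) is an equality for at most one $u<\mathsf EY$.*

*Proof.* Here $x\in X_F$ means that $G_2\le0$ on $[0,\infty)$. Assertion 1 follows from Lemma 1.

If $V\le1$ and $\varepsilon=-1$, then (9) gives, for every $A\ge0$,

$$G_2(A)\le0\quad\Longrightarrow\quad G_2(u)<0\ \text{ for all }u>A.\tag{17}$$

Since $2G_2(0)=\mathsf E|Z_c|-\mathsf E|Z_{c'}|$, assertion 2 follows with $A=0$.

For assertion 3, suppose that $G_2\le0$ vanishes at $u_0>u_2>0$. Choose $u_1\in(u_2,u_0)$ and $u_3=0$. Then $(-1)^j\varepsilon G_2(u_j)\le0$ for $j=0,\dots,3$, which contradicts (9). □

Thus, for two indices and any number of assets, a portfolio with the mean of the benchmark belongs to $X_F$ exactly when it satisfies the two convex inequalities

$$c_1(x)\le c_1(x^0),\qquad\mathsf E|g(x,\xi)-\mathsf EY|\le\mathsf E|Y-\mathsf EY|.\tag{18}$$

No stable density is needed to check them, because $\mathsf E|Z_c|=\frac2\pi\int_0^\infty(1-e^{-\psi_c(t)})t^{-2}\mathrm dt$.

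**Remark.** The test in assertion 2 fails for $V=2$. Take three indices, a positive $c'$, and $d$ with signs $(0,+,-)$, where $d_2$ is so small that $G_2(0)<0$. By Lemma 1, $G_2$ is positive somewhere. Both strict inequalities persist when $c_1$ is slightly decreased. After this change the test is passed, but dominance fails.

### 4.2. Exact Relaxation

For unequal means, (17) gives a rule for choosing the interval $[a,b]$.

**Theorem 4.** *Let $V\le1$, $\varepsilon=-1$ and $\mathsf Eg(x,\xi)\ge\mathsf EY$. The numbers $A\ge0$ with $G_2(A)\le0$ form a nonempty closed half-line. For each of them, $x\in X_F$ if and only if*

$$F^{(2)}_{g(x,\xi)}(u)\le F_Y^{(2)}(u)\qquad\text{for }u\in[\mathsf EY-A,\ \mathsf EY].$$

*Proof.* The first assertion follows from Lemma 1, continuity and (17). For the second, translate both returns so that $\mathsf EY=0$. Put $m=\mathsf Eg(x,\xi)\ge0$ and

$$J(u)=F^{(2)}_{Z_c}(u-m)-F^{(2)}_{Z_{c'}}(u).$$

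Then $x\in X_F$ means that $J\le0$ on $\mathbb R$. For $u\le-A$, (17) gives $J(u)\le G_2(-u)\le0$. For $u>0$, the symmetry of $Z_c$ and $Z_{c'}$ gives

$$J(u)-J(-u)=\int_{-u-m}^{-u+m}F_{Z_c}(t)\,\mathrm dt-m\le\int_{-m}^mF_{Z_c}(t)\,\mathrm dt-m=0.$$

Hence $J\le0$ on $[-A,0]$ implies $J\le0$ everywhere. □

The interval depends on the portfolio. A proposed value of $A$ is verified by evaluating the single integral (4).

## 5. Conclusion

For symmetric stable portfolios with equal means, the number of crossings on each side of the mean is at most the number $V$ of sign changes in the exposure differences, provided $V\le3$. With two indices and equal means, this reduces the dominance constraint to (18). Under the sign conditions of Theorem 4, it also gives an exact relaxation for unequal means.

Some restriction on $V$ is necessary, by Theorem 2. We have not determined the smallest $V$ for which the rule fails; our results show only that it is finite and at least four. The crossing bound is not claimed for skewed components or for unequal means.
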